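# Label noise stochastic gradient descent solves the Lasso up to a sharp step size, and is PSPACE-hard beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillaud-Vivien, Reygner and Flammarion showed that a continuous time model of label noise training for quadratic parametrisation recovers the ground truth as a weighted Lasso does. We determine how far this extends to stochastic gradient descent (SGD) itself. Let $\mu$ be the mutual incoherence of the design, and let $\eta$ be the step size as a fraction of the stability limit. If $\mu+\eta<1$, SGD with small label noise recovers the ground truth. For every pair with $\mu+\eta>1$, we construct data on which SGD emulates a prescribed recurrent network, for all time and at a fixed noise level. Consequently its averaged iterates can fail to converge, recovery can take doubly exponential time, and deciding whether recovery occurs is PSPACE-hard. On the same data, full-batch gradient descent with label noise recovers the support almost surely.

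**Keywords:** Label noise, Implicit bias, Lasso, Lower bounds.

## 1 Introduction

An overparametrised model can fit its data in many ways, and the training algorithm decides which fit is returned. This choice is usually described by a penalty that the algorithm implicitly minimises. When the labels are perturbed at each step and the steps are small, the penalty is the trace of the Hessian of the loss (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022).

For the predictor $\beta=\theta^2$, Pillaud-Vivien, Reygner and Flammarion (2022), hereafter PRF, made this description global and explicit. They model training by a stochastic differential equation, identify it as a mirror flow on a weighted Lasso, and obtain support recovery under a domination condition on the design. Their theorems concern the flow. For SGD, they argue from a heuristic and an experiment that sampling the data changes nothing qualitative. This leaves a question.

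> *How large can the step size be before label noise SGD stops solving the Lasso, and what does it do then?*

One might expect a finite step to deform the penalty and do nothing more. That is the picture for large batches, since the penalty found by Damian et al. (2021) is, in this model, a convex function of the interpolator $\beta$. We show that SGD behaves very differently.

### 1.1 Main contribution and paper organisation

Section 2 defines the incoherence $\mu$ and the relative step size $\eta$. Section 3 states our results, which can be summarised as follows.

**Theorem (Informal).** *If $\mu+\eta<1$, label noise SGD recovers the ground truth on every design. If $\mu+\eta>1$, there are designs on which it runs any given polynomial-space computation, although the Lasso and full-batch label noise gradient descent both succeed.*

The second statement covers every $\eta\in(0,1)$, however small. It holds for the discrete algorithm with independent uniform sampling, over an infinite horizon. Section 4 explains the mechanism, and the appendix contains the proofs.

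### 1.2 Additional related work

HaoChen et al. (2021) prove recovery by label noise SGD for random designs with a tuned schedule. Li et al. (2022) prove it in the limit of vanishing step size, and Stéphanovitch and Stromme (2026) extend that approach to matrix sensing. Even et al. (2023) treat finite steps on diagonal networks without label noise. The guarantee of Damian et al. (2021) allows large steps, but applies when the ratio of step size to batch size is small, so that label noise dominates sampling noise.

Cycling has been exhibited before in models built for the purpose. Damian et al. (2021, Appendix F.2) give a numerical example with labels that cannot be fitted, and Li et al. (2022) give one with a designed noise covariance. Chatziafratis et al. (2019) prove that online gradient descent is PSPACE-hard when the order of the samples is adversarial. Abbe and Sandon (2020) emulate algorithms by designing the architecture. Here the architecture, noise and sampling are standard. We choose only the data and the starting point of a noiseless regression.

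Several of our tools are classical:

- the covariance equation of least-squares SGD (see Dieuleveut et al., 2020);
- perturbed test functions (Kushner, 1984) and exponential drift bounds (Hajek, 1982);
- logarithmic time for replicator dynamics (Gaunersdorfer, 1992; Hofbauer et al., 2009);
- the simulation of space-bounded machines by clocked Hopfield networks (Orponen, 1997), of which we prove the error-tolerant version that we need.

### 1.3 Notations

The matrix $X\in\mathbb R^{n\times d}$ has entries $x_{ik}$, rows $x_i$ and columns $X_k$. We set $h_k=\|X_k\|^2$ and $Q=(x_{ik}^2)_{i,k}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Squares and logarithms of vectors are taken coordinatewise, and $\odot$ is the coordinatewise product.

## 2 Setup and preliminaries

### 2.1 Noiseless sparse regression

Let $\mathcal I=\{\beta\in\mathbb R_+^d: X\beta=y\}$ be the set of interpolators, and write $r=X\beta-y$ for the residual.

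**Assumption 1.** No column of $X$ is zero. There is a ground truth $\beta^*\in\mathcal I$ whose support $S^*$ is a nonempty proper subset of the coordinates, such that $X_{S^*}$ is injective and
$$
\mu:=\max_{k\notin S^*}\ \frac1{h_k}\sum_{j\in S^*}h_j\,\Big|\big[(X_{S^*}^\top X_{S^*})^{-1}X_{S^*}^\top X_k\big]_j\Big|<1 .
$$

When the columns have equal norms, $\mu$ is the usual mutual incoherence. Assumption 1 implies the three assumptions of PRF. In particular, for small $\lambda>0$, the weighted Lasso $\min_{\beta\ge0}\|X\beta-y\|^2+\lambda\langle h,\beta\rangle$ has a unique solution, with support $S^*$.

### 2.2 Architecture and algorithm

We write $\beta=\theta^2$. Label noise SGD is the recursion
$$
\theta(t+1)=\theta(t)-\gamma\big(\langle\theta(t)^2,x_{i_t}\rangle-y_{i_t}-\sigma\xi_t\big)\,x_{i_t}\odot\theta(t),\tag{1}
$$
where the indices $i_t$ and the signs $\xi_t\in\{\pm1\}$ are independent and uniform. As PRF observe, this bounded noise has the same continuous model as Gaussian noise. We always start from a positive interpolator $\beta(0)\in\mathcal I$.

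Put $K(\beta)=\gamma X\,\mathrm{Diag}(\beta)X^\top$. The *relative step size* is
$$
\eta:=\sup_{\beta\in\mathcal I}\ \max_i K_{ii}(\beta).
$$
At an interpolator, the loss of sample $i$ has curvature $2K_{ii}/\gamma$. Thus $\eta<1$ is the classical condition that the step be less than two over the curvature.

Replacing $(\beta,y,\sigma)$ by $(\gamma\beta,\gamma y,\gamma\sigma)$ preserves $\mu$ and $\eta$ and turns the step size into one. **We therefore take $\gamma=1$ from now on.**

### 2.3 Hidden temperatures

Sampling amplifies the label noise by a factor that depends on the sample. We call this factor the *temperature* of the sample. For a positive semidefinite $K$ with diagonal entries below one, define
$$
T_{ii'}(K)=2\int_0^\infty\big[Ke^{-sK}\big]_{ii'}^2\,ds,\qquad q(K)=(I-T(K))^{-1}\mathbf 1 .
$$

**Lemma 1.** *Let $K,K'$ be positive semidefinite, with diagonal entries at most $\bar\eta<1$ and norms at most $\kappa$. Then $T$ is symmetric and nonnegative, with row sums $K_{ii}$. Moreover,*
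$$
1\le q_i\le\frac1{1-\bar\eta},\qquad (1-K_{ii})\,q_i=1+\sum_{i'\ne i}T_{ii'}(q_{i'}-q_i),\tag{2}
$$
$$
\|q(K)-q(K')\|_\infty\le12(1-\bar\eta)^{-2}\sqrt{\kappa\|K-K'\|}.\tag{3}
$$

The identity in (2) is a stationary heat equation on the samples, with conductances $T_{ii'}$.

## 3 Main results

### 3.1 Below the threshold

**Theorem 2 (Recovery).** *Let Assumption 1 hold with $\mu+\eta<1$, and let $\beta(0)\in\mathcal I$ be positive. There are $C,c>0$ such that, with probability tending to one as $\sigma\to0$,*
$$
\|\beta(t)-\beta^*\|\le C\big(e^{-c\sigma^2t}+\sigma^{1/4}\big)\qquad\text{for all }t\le e^{1/\sigma}.
$$

After $O(\sigma^{-2})$ steps, thresholding the iterate therefore gives $S^*$.

### 3.2 Above the threshold

Fix any $\mu_0,\eta_0\in(0,1)$ with $\mu_0+\eta_0>1$. Constants in this subsection depend only on this pair. Let
$$\varphi(u)=2(1+e^{-u})^{-2}-1,$$
a sigmoid that increases from $-1$ to $1$.

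**Theorem 3 (Emulation).** *There is a constant $c$ with the following property. Let $B\ge4$ and $M\le B$ be integers, and let $A\in\mathbb Z^{M\times M}$ and $b\in\mathbb Z^M$ have entries bounded by $B$ in absolute value. In time polynomial in $B$ one can compute:*

- *rational data $(X,y)$ with $d=n+M\le B^c$, satisfying Assumption 1 with $\mu\le\mu_0$ and $\eta\le\eta_0$;*
- *pairs of coordinates $j^+\in S^*$, $j^-\notin S^*$ for $1\le j\le M$, and a rate $\nu\in[d^{-c},1]$.*

*For every positive $\beta(0)\in\mathcal I$ and every $0<\sigma\le d^{-c}$, the iterates (1) stay bounded. Let $u_j(\tau)$ be the value of $\log(\beta_{j^+}/\beta_{j^-})$ at step $\lfloor\tau/(\nu\sigma^2)\rfloor$. With probability at least $1-\sigma^{1/20}$,*
$$
\Big\|u(\tau)-u(0)-\int_0^\tau\big(b+A\varphi(u(s))\big)\,ds\Big\|_\infty\le\frac{1+\tau}{B}\qquad\text{for all }\tau\ge0.\tag{4}
$$

The case $M=1$, $A=0$, $b=-1$ already shows that the condition of Theorem 2 is sharp: from every positive interpolator, a true coordinate tends to zero. Since $A$ need not be symmetric, much more can happen.

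Say that a trajectory *selects* $S$ if its coordinates outside $S$ tend to zero and the time average of each coordinate in $S$ has a positive lower limit.

**Theorem 4 (Lower bounds).** *Each statement below concerns data given by Theorem 3, with an explicit initialisation. It holds for every $0<\sigma\le d^{-c}$, with probability at least $1-\sigma^{1/20}$.*

1. *(No convergence.) There is an instance on which the averages $\frac1t\sum_{s<t}\beta(s)$ have no limit.*
2. *(Doubly exponential time.) There is $c'>0$ such that, for infinitely many $d$, some instance has the following behaviour. SGD selects $S^*$, but some $k\in S^*$ satisfies $\beta_k(t)\le\beta_k^*/2$ for all $t\le\exp(\exp(d^{c'}))$.*
3. *(Hardness.) For every language in PSPACE there is a polynomial-time map from words to instances, each with a second vertex $\beta^\dagger\ne\beta^*$ of $\mathcal I$. SGD selects $S^*$ if the word is in the language, and selects the support of $\beta^\dagger$ otherwise.*

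*In these instances, all nonzero entries of $X$, $y$, $\beta^*$ and $\beta(0)$ lie between $d^{-O(1)}$ and $d^{O(1)}$.*

The delay in statement 2 is therefore not caused by exponentially small initial weights or coefficients. Statement 3 also rules out repairing the Lasso description with a better penalty. Suppose a penalty could be evaluated in polynomial time and had the selected vertex as its unique minimiser on $\mathcal I$. Comparing its values at $\beta^*$ and $\beta^\dagger$ would give P = PSPACE. This applies even to nonconvex penalties that depend on the data, step size, noise level and initialisation.

Sampling is responsible for these effects. Full-batch label noise gradient descent is
$$\theta\leftarrow\theta-\tfrac1n\big[X^\top(X\theta^2-y-\sigma\xi)\big]\odot\theta,$$
with a fresh uniform $\xi\in\{\pm1\}^n$ at each step.

**Proposition 5.** *On the data of Theorem 3, for every positive $\beta(0)\in\mathcal I$ and every $0<\sigma\le d^{-c}$, full-batch label noise gradient descent selects $S^*$ almost surely.*

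## 4 Dynamics description and proof sketch

### 4.1 A Lasso whose weights move

For $v\in\ker X$, the first-order term in the increment of $\langle v,\log\beta\rangle$ vanishes. The second-order term is the squared noisy residual of the sampled row $i$, multiplied by $-[Qv]_i$. Proposition 6 shows that this square can be replaced by $\sigma^2q_i$, with an error that is a small fraction of the elapsed time.

SGD thus charges coordinate $k$ the weight $\sum_ix_{ik}^2q_i$, where the Lasso charges $h_k$. By (2), the two differ by a factor of at most $1/(1-\eta)$. This gives the threshold $\mu<1-\eta$.

### 4.2 One-way interactions

Each neuron of the network is a pair of competing features. The true feature has the smaller norm but lies on hot samples, while its rival lies on cold ones. Above the threshold we can make them tie.

Each pair also has a cold *sensor* sample. When the true feature is active, it conducts heat from the hot samples to this sensor. Any other pair can read the sensor through a small difference between its two entries in that row. These differences can be chosen independently, which produces an arbitrary matrix $A$.

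### 4.3 Computing in logarithmic time

The error in (4) grows linearly, but the log-ratios can grow linearly too. Dividing by time and passing to logarithmic time turns (4) into a Hopfield network with a bounded perturbation. A clocked circuit tolerates this perturbation forever. Each tick of its clock multiplies the elapsed time by at least a constant, so exponentially many ticks take doubly exponential time.

## 5 Conclusion

The Lasso description of label noise SGD holds for all designs when $\mu+\eta<1$. Beyond that line, no efficiently computable description covers all designs unless P = PSPACE.

The lower bounds are worst-case: the designs are engineered, and the polynomial factors are large. They have $|S^*|=n$, although repeating all rows and the columns outside $S^*$ gives $|S^*|\ll n\ll d$ with the same $\mu$, $\eta$ and aggregated SGD dynamics. Theorem 2 gives approximate recovery over an exponentially long window, not almost sure convergence. We leave open the case $\mu+\eta=1$ and the threshold for random designs.

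# Appendix

## A Proof of Lemma 1 and the averaging principle

### A.1 Proof of Lemma 1

Let $F_s=Ke^{-sK}$. Then $\sum_{i'}[F_s]_{ii'}^2=[K^2e^{-2sK}]_{ii}$, and integration gives the row sums. The series $q=\sum_jT^j\mathbf 1$ gives the bounds in (2). The identity in (2) rearranges $q=\mathbf 1+Tq$.

Put $\Delta=\|K-K'\|$. We have $\|F_s\|\le\kappa/(1+s\kappa)$, and Duhamel's formula gives $\|F_s-F_s'\|\le\Delta(1+s\kappa)$. By Cauchy–Schwarz, each absolute row sum of $T-T'$ is at most
$$
2\int_0^\infty\|F_s-F_s'\|\,\|F_s+F_s'\|\,ds\le2\int_0^\infty\min(2\kappa\Delta,4s^{-2})\,ds\le12\sqrt{\kappa\Delta}.
$$
The resolvent identity gives (3). ∎

Let $T^H$ be defined like $T$, with the integral stopped at $H$. The same computations show that $T^H$ is $4\kappa H$-Lipschitz in $K$ for the row-sum norm, and that $T-T^H$ has row sums $[Ke^{-2HK}]_{ii}\le1/H$.

### A.2 Averaging over an unbounded horizon

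For positive $\beta$, define
$$
D(\hat\beta,\beta)=\sum_k\Big(\hat\beta_k\log\frac{\hat\beta_k}{\beta_k}-\hat\beta_k+\beta_k\Big),\qquad\Psi(\beta)=\min_{\hat\beta\in\mathcal I}D(\hat\beta,\beta),
$$
and let $\beta^\circ$ be the minimiser. We use the elementary bounds
$$
\sum_k\frac{(\hat\beta_k-\beta_k)^2}{2\max(\hat\beta_k,\beta_k)}\le D(\hat\beta,\beta)\le\sum_k\frac{(\hat\beta_k-\beta_k)^2}{\beta_k}.\tag{5}
$$

For $L\ge2$, call a set $\Omega\subset(0,\infty)^d$ *$L$-regular* if the following hold for some $\bar\eta\le1-1/L$.

- **(R1)** The numbers $n$, $d$, $|x_{ik}|$ and all coordinates of points in $\Omega\cup\mathcal I$ are at most $L$.
- **(R2)** $K_{ii}\le\bar\eta$ on $\Omega\cup\mathcal I$, and $|x_{ik}r_i|\le(1-\bar\eta)/5$ on $\Omega$.
- **(R3)** $\min(\Psi,1)\le L\|r\|$ on $\Omega$.

No lower bound on the eigenvalues of $K$ is required. This matters near sparse vectors, where $K$ degenerates.

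**Proposition 6.** *Let $\Omega$ be $L$-regular, let $\beta(0)\in\Omega\cap\mathcal I$, and let $\zeta\le\infty$ be the exit time of (1) from $\Omega$. There is $C=L^{O(1)}$ with the following property. For $\sigma\le1/C$ and any unit vector $v\in\ker X$, with probability at least $1-C\sigma^{1/10}$, all finite $t\le\zeta$ satisfy*
$$
\Big|\langle v,\log\beta(t)-\log\beta(0)\rangle+\frac{\sigma^2}n\sum_{s<t}\big\langle Qv,q(K(\beta(s)))\big\rangle\Big|\le C\sigma^{1/20}(1+\sigma^2t),\tag{6}
$$
$$
\sum_{s<t}\|r(s)\|^2\le C(1+\sigma^2t).\tag{7}
$$

**Proof.** The symbols $C$, $\lesssim$ and $O(\cdot)$ hide factors $L^{O(1)}$. Sums over time run over $s<\min(t,\zeta)$. At step $s$, write $i=i_s$ and $\tilde r=r_i-\sigma\xi_s$. Let $\Delta$ denote a one-step increment and $\mathbb E_s$ the expectation given the past. Set
$$
R=\|r\|+\sigma\le C,\qquad H=\sigma^{-1/20},\qquad\mathcal E=R^2/H+H^2R^3,\qquad\Lambda_t=(1+\sigma^2t)/H.
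$$

*Step 1. Moments of the residual.* A step multiplies $\beta_k$ by $(1-\epsilon_k)^2$, where $\epsilon_k=x_{ik}\tilde r$. By (R2), $\epsilon:=\max_k|\epsilon_k|\le(1-\bar\eta)/4$. Use the current $\beta^\circ$ as a competitor after the step, together with $-2\log(1-\epsilon_k)\le2\epsilon_k+\epsilon_k^2/(1-\epsilon)$. This gives
$$
\Delta\Psi\le-2\tilde r\,r_i+\tilde r^2\Big(K_{ii}(\beta)+\frac{K_{ii}(\beta^\circ)}{1-\epsilon}\Big).\tag{8}
$$
The bracket is at most $1+\bar\eta$. It also equals $2K_{ii}(\beta)+O(R^{1/2})$, by (5), (R1) and (R3). Hence, for either sign of $\xi_s$,
$$
\Delta\Psi\le-r_i^2/C+C\sigma^2,\qquad\Delta\Psi\le Y+CR^{5/2},\quad\text{where }Y=-2\tilde r\,r_i+2K_{ii}\tilde r^2.\tag{9}
$$

The function $\psi(x)=\int_0^x\min(1,\sqrt z)\,dz$ is increasing, convex and superadditive. The first inequality in (9) and (R3) therefore give
$$\Delta\psi(\Psi)+\psi(r_i^2/C)\lesssim\sigma^2R^{1/2}.$$
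Since $\Psi(\beta(0))=0$, summing yields $\sum|r_i|^3\lesssim\sigma^2\sum R^{1/2}$. Now $R^3\lesssim\mathbb E_s|r_i|^3+\sigma^3$, and Young's inequality gives $C\sigma^2R^{1/2}\le R^3/2+O(\sigma^{12/5})$. Thus
$$
\sum R^3\le O(\sigma^{12/5}t)-C\sum\big(|r_i|^3-\mathbb E_s|r_i|^3\big).\tag{10}
$$
In particular, $\mathbb E\sum R^3\lesssim\sigma^{12/5}t$.

*Step 2. Martingales are negligible.* Suppose $Z_s$ is determined by the first $s+1$ steps and $|Z_s|\lesssim H^2R^2$. Since $R^4\lesssim R^3$, the martingale $\sum(Z_s-\mathbb E_sZ_s)$ has variance $O(H^4\sigma^{12/5}t)$. Apply Doob's inequality up to each time $2^j/\sigma^2$ and sum over $j\ge0$. Outside an event of probability $O(H^6\sigma^{2/5})=O(\sigma^{1/10})$,
$$
\Big|\sum(Z_s-\mathbb E_sZ_s)\Big|\le\Lambda_t\qquad\text{for all }t.\tag{11}
$$

We use (11) four times. With $Z=r_i^2$, it turns (9) into (7). With $Z=H^2|r_i|^3$, it turns (10) into $H^2\sum R^3\lesssim\Lambda_t$. Together these give $\sum\mathcal E\lesssim\Lambda_t$. Note also that $R^{5/2}\le\mathcal E$.

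*Step 3. Quadratic correctors.* Let $\pi(\beta)\in\mathbb R^n$ be bounded by $C$ and $CH$-Lipschitz. Define
$$
\chi_\pi=r^\top Gr,\qquad G=\frac12\int_0^He^{-zK}\,\mathrm{Diag}(\pi)\,e^{-zK}\,dz.
$$
The matrix $G$ is $O(H)$ and $O(H^2)$-Lipschitz in $\beta$. It satisfies
$$
2(GK+KG)=\mathrm{Diag}(\pi)-e^{-HK}\mathrm{Diag}(\pi)e^{-HK},\qquad4[KGK]_{ii}=[T^H\pi]_i.
$$
In one step, $\beta$ moves by $O(R)$, and $r$ moves by $-2\tilde r$ times column $i$ of $K$, up to $O(R^2)$. Writing $w_i=r_i^2+\sigma^2$, we obtain
$$
n\,\mathbb E_s\Delta\chi_\pi=-\langle(I-T^H)\pi,w\rangle+\sigma^2\langle\pi,\mathbf 1\rangle+\sum_i\pi_i[e^{-HK}r]_i^2+O(H^2R^3).\tag{12}
$$
Both before and after the step, $|\chi_\pi|\lesssim HR^2\le1/H+H^2R^3$. So (11) applies to $\Delta\chi_\pi$, and $|\chi_\pi(\beta(t))|\lesssim\Lambda_t$ for $t\le\zeta$.

*Step 4. The near-kernel of $K$ carries little residual.* Take $\pi=\mathbf 1$ in (12). We have $[T^H\mathbf 1]_i=K_{ii}+O(1/H)$ and $n\,\mathbb E_sY=-2\|r\|^2+2\sum_iK_{ii}w_i$. Therefore
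$$
\|e^{-HK}r\|^2=n\,\mathbb E_s[\Delta\chi_{\mathbf 1}-Y/2]+O(\mathcal E).
$$
By (9) and $\Psi\ge0$, we have $-\sum Y\lesssim\Lambda_t$. Summing and applying (11) gives $\sum\|e^{-HK}r\|^2\lesssim\Lambda_t$.

*Step 5. Conclusion.* Let $g=Qv$ and $\pi=(I-T^H)^{-1}g$. This $\pi$ has the required bounds, including at the exit step, because one step from $\Omega$ leaves $K_{ii}\le1-(1-\bar\eta)/4$. By symmetry of $T^H$, we have $\langle\pi,\mathbf 1\rangle=\langle g,q\rangle+O(1/H)$.

Since $Xv=0$, we have $\Delta\langle v,\log\beta\rangle=-g_i\tilde r^2+O(R^3)$. Taking expectations and subtracting (12) gives
$$
n\,\mathbb E_s\Delta\big(\langle v,\log\beta\rangle-\chi_\pi\big)=-\sigma^2\langle g,q\rangle+O\big(\mathcal E+\|e^{-HK}r\|^2\big).
$$
Summing and applying (11) once more proves (6). ∎

## B Proof of Theorem 2

Constants in this section depend on the data and on $\beta(0)$.

*Step 1. A regular set.* Since $\eta<1$ and no column vanishes, $\mathcal I$ is compact. The sets $\{\beta\ge0:\|r\|\le r_0\}$ are then compact and decrease to $\mathcal I$. For small $r_0$, the set $\Omega=\{\beta>0:\|r\|\le r_0\}$ thus satisfies (R1) and (R2) with some $\bar\eta<1-\mu$.

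For (R3), it suffices to treat small nonzero $r$. Fix a large $J$. Among the intervals $(J^j\|r\|,J^{j+1}\|r\|]$ with $0\le j\le d$, one contains no coordinate of $\beta$. Call it $(a,Ja]$, and put $S=\{k:\beta_k>Ja\}$. Then $\|X_S\beta_S-y\|\le C_1a$, with $C_1$ independent of $J$.

There are finitely many sets $S$, so for small $r$ this forces $y$ into the range of $X_S$. Hence some solution of $X\hat\beta=y$ is supported on $S$ and satisfies $\|\hat\beta_S-\beta_S\|\le C_2a$, with $C_2$ independent of $J$. If $J>C_2$, then $\hat\beta\in\mathcal I$, and (5) gives $\Psi\le Ca\le C'\|r\|$.

*Step 2. The exit time.* In the first inequality of (9), the largest residual is sampled with probability at least $1/n$. Hence, for a small constant $\lambda>0$,
$$\mathbb E_s\exp(\lambda\Delta\Psi/\sigma^2)\le1\qquad\text{whenever }\|r\|\ge C\sigma.$$
Otherwise, (R3) and (9) show that $\Psi\le C'\sigma$ after the step. So $\exp(\lambda\Psi/\sigma^2)-te^{C''/\sigma}$, stopped at $\zeta$, is a supermartingale.

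By optional stopping, the probability that $\Psi$ exceeds $\sqrt\sigma$ by time $\min(\zeta,e^{1/\sigma})$ is at most $(1+e^{(C''+1)/\sigma})e^{-\lambda\sigma^{-3/2}}$, which tends to zero. On the complementary event, (5) gives $\|\beta-\beta^\circ\|\le C\sigma^{1/4}$ throughout. In particular, $\zeta>e^{1/\sigma}$.

*Step 3. Contraction.* Since $\mathcal I$ contains a positive point, $\beta^\circ$ is positive. Its optimality condition says that $\log\beta^\circ-\log\beta$ is orthogonal to $\ker X$.

Apply Proposition 6 to an orthonormal basis of $\ker X$. By linearity, (6) then holds for all unit vectors of $\ker X$ at once. Take $v=\beta^\circ(t)-\beta^*$ and put $z=\sum_{k\notin S^*}v_k>0$. The equation $Xv=0$ expresses $v_{S^*}$ through the other coordinates, which gives
$$\|v\|\le Cz,\qquad\sum_{j\in S^*}h_j|v_j|\le\mu\sum_{k\notin S^*}h_kv_k.$$
By (2), every temperature vector in (6) therefore satisfies
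$$
\langle Qv,q\rangle\ge\Big(1-\frac\mu{1-\bar\eta}\Big)\sum_{k\notin S^*}h_kv_k\ge cz.
$$
Monotonicity of the logarithm on $S^*$ and Jensen's inequality off $S^*$ give
$$
\langle v,\log\beta(t)\rangle=\langle v,\log\beta^\circ(t)\rangle\ge\langle v_{S^*},\log\beta^*_{S^*}\rangle+z\log(z/d).
$$
Substitute both bounds into (6) and divide by $z$. For small $\sigma$ we obtain $\log z\le C-c\sigma^2t$, with new constants. Together with Step 2, this proves the theorem. ∎

## C Proof of Theorem 3 and Proposition 5

### C.1 The data

Choose rationals $\kappa_h\in(1-\mu_0,\eta_0)$ and $\kappa_c\in(0,\kappa_h^2)$ with $(1-\kappa_h)/(1-\kappa_c)<\mu_0$. Put
$$
q_h=\frac1{1-\kappa_h},\qquad q_c=\frac1{1-\kappa_c},\qquad\alpha=\frac{\kappa_h-\kappa_c}{(1-\kappa_c)^2(\kappa_h+\kappa_c)}.
$$
In this section, $O(\cdot)$ depends only on $\kappa_h$ and $\kappa_c$. For a large integer $C_0$ depending on them, set
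$$
m=\frac1{C_0B^6},\qquad\delta=mM,\qquad N=m^{-8},\qquad\rho=m^{18},
$$
$$
c_j=m^4\Big(q_c+\frac{\alpha m^4}2\Big)\sum_lA_{jl}-\frac{\alpha m^8}2\,b_j .
$$
The $2M$ *light* columns $j^\pm$ have nonnegative entries, specified below together with the labels.

| Row $i$ | $x_{i,j^+}^2$ | $x_{i,j^-}^2$ | $y_i$ |
|---|---|---|---|
| $N$ hot rows | $(1-\kappa_h)(1+c_j)/N$ | $0$ | $\kappa_h/\rho$ |
| $N$ cold rows | $0$ | $(1-\kappa_c)/N$ | $\kappa_c/\rho$ |
| sensor $l\le M$ | $m^2\mathbb 1_{l=j}+2Bm^4$ | $m^2\mathbb 1_{l=j}+(2B+A_{jl})m^4$ | $(\kappa_c-m^3)/\rho$ |
| switch $l\le M$ | $\rho^2\mathbb 1_{l=j}$ | $\rho^2\mathbb 1_{l=j}$ | $\rho m$ |

Irrational entries are rounded to rationals with relative error at most $m^{10}$. The error terms below absorb this rounding.

Hot, cold and sensor rows are called *heated*. Each heated row has a private *heater* column, equal to $\rho$ in that row and zero elsewhere. Thus $n=2N+2M$ and $d=n+M$.

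Set $a_i=2m^4$ on hot and cold rows, and $a_i=2m$ on sensors. Then $\sum a_i^2\le9$, and every nonzero light entry in a heated row $i$ lies in $[\rho,a_i]$.

For a heated row, let $\omega_i$ be $\rho^2$ times the weight of its heater, and let $\lambda_i=\sum_{k\text{ light}}x_{ik}\beta_k$. Then
$$\rho r_i=\omega_i-\rho y_i+\rho\lambda_i.$$
The interpolators therefore form a cube, with points $\beta[z]$ for $z\in[0,1]^M$ given by
$$
\beta_{j^+}=mz_j,\qquad\beta_{j^-}=m(1-z_j),\qquad\omega_i=\rho y_i-\rho\lambda_i>0.
$$

Take $\beta^*=\beta[\mathbf 1]$. The matrix $X_{S^*}$ is triangular with diagonal $\rho$. The kernel of $X$ is spanned by the vectors $v^j$ with entries $1$ at $j^+$, $-1$ at $j^-$, and $(x_{i,j^-}-x_{i,j^+})/\rho$ at heater $i$. It follows that
$$
\mu=\max_j\frac{h_{j^+}+\rho\sum_i|x_{i,j^+}-x_{i,j^-}|}{h_{j^-}}=\frac{1-\kappa_h}{1-\kappa_c}+O(m)<\mu_0,\qquad\eta=\kappa_h+O(\delta)<\eta_0 .
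$$

### C.2 An invariant set

An infinite trajectory contains every finite sequence of rows and signs. We therefore need a bound valid for all such sequences. For a light column $k$, put
$$\tilde\beta_k=\beta_k\prod_{i\text{ heated}}\Big(\frac{\omega_i}{\rho y_i}\Big)^{-x_{ik}/\rho}.$$
With $c_*=\min(\kappa_c,1-\kappa_h)$, define
$$
\Omega=\big\{\beta>0:\ |\omega_i-\rho y_i|\le10\rho\delta a_i/c_*\text{ for heated }i,\quad\tilde\beta_k\le3m/2\text{ for light }k\big\}.
$$

**Lemma 7.** *For $\sigma\le\rho m/10$, the set $\Omega$ contains all positive interpolators, is invariant under every step of (1), and is $m^{-O(1)}$-regular.*

**Proof.** The constraints on the heaters give
$$
|\log(\tilde\beta_k/\beta_k)|=O\Big(\delta\sum_ia_i^2\Big)=O(\delta).\tag{13}
$$
So the ratio $\tilde\beta_k/\beta_k$ lies in $[0.9,1.1]$. Positive interpolators therefore belong to $\Omega$. On $\Omega$, light weights are at most $2m$ and $0\le\lambda_i\le4\delta a_i$.

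Suppose a heated row $i$ is sampled. Write $E=\omega_i-\rho y_i$ and $\rho\tilde r=E+E'$, so that $|E'|\le5\rho\delta a_i$. The step replaces $E$ by $(1-\vartheta)E-\vartheta E'$, where $\vartheta=\omega_i(2-\rho\tilde r)\in[c_*,2-c_*]$. This preserves the heater constraint. Since $x_{ik}/\rho$ is zero or at least one, Bernoulli's inequality gives
$$0<1-x_{ik}\tilde r\le(1-\rho\tilde r)^{x_{ik}/\rho}.$$
Hence no $\tilde\beta_k$ increases.

If switch $j$ is sampled, only $\beta_{j^\pm}$ change. They increase only when their sum is below $m+\sigma/\rho\le1.1m$, and then by a factor of at most $1.1$. After such an increase, $\tilde\beta_{j^\pm}\le1.1^3m<3m/2$. This proves invariance.

Condition (R1) is clear. Condition (R2) holds with $\bar\eta=\eta_0$, since $r_i=O(\delta)$ and $K_{ii}\le\kappa_h+O(\delta)$.

For (R3), set $z_j=\beta_{j^+}/(\beta_{j^+}+\beta_{j^-})$. The switch equations, followed by the heater equations, give
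$$
\|\beta-\beta[z]\|\le m^{-O(1)}\|r\|.\tag{14}
$$
If $\|r\|\le\rho m/2$, each pair has total weight at least $m/2$, so the same bound holds for the coordinatewise relative errors. Then (5) gives
$$
\Psi\le m^{-O(1)}\|r\|^2\qquad\text{when }\|r\|\le\rho m/2,\tag{15}
$$
which implies (R3). ∎

### C.3 The temperatures

**Lemma 8.** *For $z\in[0,1]^M$ and $q=q(K(\beta[z]))$,*
$$
-\langle Qv^j,q\rangle=\frac{\alpha m^8}2\Big(b_j+\sum_lA_{jl}(2z_l^2-1)+O(mB^5)\Big).
$$

**Proof.** In $K(\beta[z])$, set the switch rows and columns to zero and replace $\omega_i$ by $\rho y_i$. This changes the matrix by $O(\rho)$ in norm. Both matrices have norm at most one, so by (3) the temperatures change by $O(m^9)$. Since $\|Qv^j\|_1=O(1)$, we may work with the new matrix.

Its heated block is $K=\mathrm{Diag}(\kappa_i)+P$, where $\kappa_i=\kappa_h$ on hot rows and $\kappa_i=\kappa_c$ otherwise. The table gives $|P_{ii'}|\le2\delta a_ia_{i'}$. For a sensor $l$ and a hot row $i$, it gives
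$$
P_{ll}=O(m^5B^2),\qquad P_{li}=\sqrt{\frac{1-\kappa_h}N}\,\big(m^2z_l+O(m^3B^2)\big).\tag{16}
$$

Write $Ke^{-sK}$ as a Cauchy integral over a fixed contour that surrounds $[\kappa_c,\kappa_h]$ and has real part at least $\kappa_c/2$. Expand the resolvent in powers of $P$. Since $\sum a_i^2\le9$, the term of order $k\ge1$ has entries at most $O(\delta)^ka_ia_{i'}$. For $i\ne i'$, we get
$$
[Ke^{-sK}]_{ii'}=P_{ii'}\,\frac{\kappa_ie^{-s\kappa_i}-\kappa_{i'}e^{-s\kappa_{i'}}}{\kappa_i-\kappa_{i'}}+O\big(\delta^2a_ia_{i'}e^{-s\kappa_c/2}\big).
$$
The quotient is read as a derivative when $\kappa_i=\kappa_{i'}$. Twice the integral of its square is $1/(\kappa_i+\kappa_{i'})$, so
$$
T_{ii'}=\frac{P_{ii'}^2}{\kappa_i+\kappa_{i'}}+O(\delta^3a_i^2a_{i'}^2).\tag{17}
$$

The heat equation (2) now gives $q_i=(1-\kappa_i)^{-1}+O(\delta a_i^2)$ on every heated row. Insert this estimate back into (2) at sensor $l$, and use (16) and (17):
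$$
(1-\kappa_c)q_l=1+(q_h-q_c)\frac{(1-\kappa_h)m^4z_l^2}{\kappa_h+\kappa_c}+O(m^5B^3).
$$
That is, $q_l=q_c+\alpha m^4z_l^2+O(m^5B^3)$.

Finally, $-[Qv^j]_i$ vanishes on switches and equals $x_{i,j^-}^2-x_{i,j^+}^2+O(\rho a_i)$ on heated rows. The hot and cold rows together contribute $-c_j+O(\delta m^8)$. The sensors contribute $m^4\sum_lA_{jl}q_l+O(m^{10})$. The definition of $c_j$ gives the result. ∎

### C.4 Proof of Theorem 3

By Lemma 7, $\zeta=\infty$ and the iterates are bounded. Apply Proposition 6 to each $v^j/\|v^j\|$. The total failure probability is at most $m^{-O(1)}\sigma^{1/10}$.

By (3) and (14), replacing $\beta(s)$ by $\beta[z(s)]$ in the temperatures costs $m^{-O(1)}\|r(s)\|^{1/2}$ at step $s$. Since $\|r\|^{1/2}\le\sigma^{1/2}+\sigma^{-3/2}\|r\|^2$, bound (7) shows that the total cost in (6) is at most $m^{-O(1)}\sigma^{1/2}(1+\sigma^2t)$.

Next, $\langle v^j,\log\beta\rangle$ equals $\log(\tilde\beta_{j^+}/\tilde\beta_{j^-})$ up to a constant. By (13), this log-ratio is $u_j+O(\delta)$. Also $2z_l^2-1=\varphi(u_l)$.

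Set $\nu=\alpha m^8/(2n)$. Lemma 8 bounds the left side of (4) by
$$\big(O(mB^5)+m^{-O(1)}\sigma^{1/20}\big)(1+\tau).$$
Since $d\asymp m^{-8}$, choosing first $C_0$ and then $c$ large enough proves the theorem. ∎

On the same event, (7) and (14) give
$$
\limsup_{t\to\infty}\frac1t\sum_{s<t}\|\beta(s)-\beta[z(s)]\|\le m^{-O(1)}\sigma\le m/10.\tag{18}
$$

### C.5 Proof of Proposition 5

Now $\tilde r=r-\sigma\xi$ is a vector, and $\epsilon_k=\langle X_k,\tilde r\rangle/n$. Suppose $\Psi\le\sigma$. Then $\beta$ is within $m^{-O(1)}\sqrt\sigma$ of $\mathcal I$, so (15) holds and $\|K(\beta)\|,\|K(\beta^\circ)\|\le\kappa_h+O(\delta)$. The computation leading to (8) gives, for some $\kappa'=\kappa_h+O(\delta)$,
$$
\Delta\Psi\le-\frac2n\langle\tilde r,r\rangle+\frac{2\kappa'}{n^2}\|\tilde r\|^2\le-\frac{\|r\|^2}{2n}+2\sigma^2.\tag{19}
$$
By (15) and induction, $\Psi\le m^{-O(1)}\sigma^2\le\sigma$ at all times. In particular, $\|r\|\le m^{-O(1)}\sigma$.

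The middle expression in (19) has conditional mean $-\frac2n(1-\kappa'/n)\|r\|^2+\frac2n\kappa'\sigma^2$. By the strong law for bounded martingale differences, the time average of $\|r\|^2$ almost surely has upper limit at most $(\kappa_h+O(\delta))\sigma^2$. On the other hand,
$$
\begin{aligned}
n^2\,\mathbb E_s\Delta\langle v^j,\log\beta\rangle&\ge-\sum_kv_k^j\big(\langle X_k,r\rangle^2+\sigma^2h_k\big)-m^{-O(1)}\sigma^3\\
&\ge h_{j^-}\big(\sigma^2-\mu(\sigma^2+\|r\|^2)\big)-m^{-O(1)}\sigma^3 .
\end{aligned}
$$
Since $\kappa_c<\kappa_h^2$, the product $\mu(1+\kappa_h+O(\delta))$ is below one by a fixed margin. For $c$ large, a second use of the strong law gives $\langle v^j,\log\beta\rangle\to+\infty$. The heaters are bounded above and away from zero, so $\beta_{j^-}\to0$. The switch equation then keeps $\beta_{j^+}$ near $m$. ∎

## D Proof of Theorem 4

### D.1 The network in logarithmic time

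A *run* of $(A,b)$ is a locally absolutely continuous path $V$, with $V(0)\in\{\pm1\}^M$, such that almost everywhere
$$
\dot V=-V+I+\epsilon,\qquad I=b+Ap,\qquad\|\epsilon\|_\infty\le1/4 .
$$
The outputs $p_j\in[-1,1]$ must equal $\operatorname{sign}V_j$ when $|V_j|\ge1/2$, and are otherwise arbitrary.

Let $\tau_0=8\log(4B)$, and start SGD at the rational interpolator with $u(0)=\tau_0V(0)$. Define $s$ by $\tau_0+\tau=\tau_0e^s$, and put
$$
V(s)=\frac1{\tau_0+\tau}\Big(u(0)+\int_0^\tau(b+A\varphi(u))\Big).
$$
Then $\dot V=-V+b+A\varphi(u)$. On the event (4),
$$
|V_j(s)|\ge1/2\quad\Longrightarrow\quad u_j\operatorname{sign}V_j\ge\tau_0e^s/4.\tag{20}
$$
In that case $|\varphi(u_j)-\operatorname{sign}V_j|\le4e^{-\tau_0/4}=1/(4B^2)$. Rounding these outputs to $\pm1$ changes each input by at most $1/4$. Hence $V$ is a run.

Changing the signs of some coordinates maps runs to runs of the correspondingly conjugated network. We may therefore make any prescribed sign pattern represent $\beta^*$.

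Say that neuron $j$ *holds* $\varsigma\in\{\pm1\}$ if $\varsigma V_j>1/2$. Comparison with a linear equation gives two facts.

- **(F1)** A neuron that holds $\varsigma$ keeps it as long as $\varsigma I_j\ge1$.
- **(F2)** If always $|I_j|\le J$, then $|V_j|\le J+1$. After an interval of length $\log(8J+16)$ on which $\varsigma I_j\ge1$, the neuron holds $\varsigma$.

### D.2 A clock

For an integer $W\ge40$, give two neurons the inputs
$$I_1=Wp_1-(W+1)p_2,\qquad I_2=Wp_2+(W+1)p_1.$$

**Lemma 9.** *In every run, the outputs cycle through the phases $(+,+),(-,+),(-,-),(+,-)$. Each phase lasts at most $\log(2W)$ and, except for the first, at least $\log(W/40)$. Consecutive phases are separated by a transition of length at most $\log5$, during which their common output stays constant.*

**Proof.** We have $|V_j|\le2W+2$, and the system is invariant under a quarter turn. It therefore suffices to start from $V_1\ge1$ and $V_2\ge1/2$.

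While $V_1\ge1/2$, we have $I_2\ge1$, so $V_2$ stays at least $1/2$ and $I=(-1,2W+1)$. If $V_1$ starts at $x$, it reaches $1/2$ after a time between $\log\frac{4x+5}7$ and $\log\frac{4x+3}5\le\log(2W)$. This time is at least $\log(9/7)$, so by then $V_2\ge4W/9$.

From that moment, while $V_2\ge1/2$, we have $I_1\le-1$ and $I_2\ge-1$. So $V_1$ reaches $-1/2$ within time $\log5$, and meanwhile $V_2\ge4W/45-1\ge W/20$. This is the starting situation after a quarter turn, now with $x\ge W/20$. ∎

### D.3 Iterating a Boolean map

Let $f:\{\pm1\}^P\to\{\pm1\}^P$ be a map in which each output depends on at most $\ell$ inputs, for a constant $\ell$. Assume that every $w$ with $w_1=+1$ is a fixed point. Consider an orbit $w(k+1)=f(w(k))$ with $w_1(0)=-1$, whose first bit first equals $+1$ at a finite time $k^*$.

**Lemma 10.** *From $f$ and $w(0)$ one can build in polynomial time a network with $O(P)$ neurons and $O(1)$ integer weights, together with an initial state, with the following properties. Every run eventually holds a fixed sign pattern, which contains $w(k^*)$ and is computable from it in polynomial time. One distinguished neuron holds $-1$ on $[0,k^*]$ and eventually holds $+1$.*

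**Proof.** *Step 1. The network.* We use the clock, and two banks of $P$ registers, labelled $+$ and $-$.

Register $j$ of bank $\varsigma$ has one gate for each assignment of the inputs of $f_j$. The gate tests whether the other bank shows that assignment and whether the clock shows $(\varsigma,\varsigma)$. If gate $g$ tests the outputs $p_l$ against the values $\alpha_l$, and $f_g$ is the value of $f_j$ on its assignment, set
$$
I_g=1-\sum_l(1-\alpha_lp_l),\qquad I_j=p_j+\sum_{g\text{ of }j}f_g\,(1+p_g).
$$
A gate has input $1$ if all tested outputs match, and input at most $-1$ if one has the opposite value. By (F2), all gates and registers have a common settling time $s_*\ge1$ that depends only on $\ell$. Choose $W$ with $\log(W/40)\ge2s_*$.

Add a *stop* neuron with input $1-W'(1-p_*)$, where $p_*$ is the output of the first register of bank $-$. Choose the integer $W'$ with $\log(W'/2)>4\log(10W)$. Add $-(W+1)(1+p_{\rm stop})$ to both clock inputs. This term vanishes while the stop neuron holds $-1$.

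Initially the clock is at $(+,-)$, both banks equal $w(0)$, and all other neurons are at $-1$.

*Step 2. One iteration.* Suppose for now that the stop neuron holds $-1$. Let $s_0<s_1<\cdots$ be the ends of the phases $(+,-)$ and $(-,+)$. By Lemma 9,
$$1\le s_{k+1}-s_k\le2\log(10W).$$
We claim that at time $s_k$ all gates hold $-1$, and $w(k)$ is held by bank $-$ for even $k$ and by bank $+$ for odd $k$. For $k=0$ this follows from (F1).

Take $k$ even; the odd case is symmetric. Throughout $[s_k,s_{k+1}]$, at least one clock output is $+1$. So the gates of bank $-$ keep $-1$, and that bank keeps $w(k)$.

For register $j$ of bank $+$, only the gate $g$ matching $w(k)$ can then leave $-1$. The input of the register is
$$p_j+w_j(k+1)(1+p_g).$$
During the phase $(+,+)$, the gate settles to $+1$ within time $s_*$, and the register settles to $w_j(k+1)$ within a further $s_*$. Once the register holds this value, it keeps it whatever $p_g$ is. The gate returns to $-1$ during the phase $(-,+)$. This proves the claim.

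*Step 3. Stopping.* By Step 2, the first register of bank $-$ holds $-1$ until time $\max(s_1,s_{k^*-1})\ge1$. Up to then, the stop neuron has input $1-2W'$, so it holds $-1$ and reaches a value at most $-W'$. Its input never exceeds one, so it keeps $-1$ for a further time $\log(W'/2)$. Step 2 thus applies until $s_{k^*+1}\ge k^*$.

At that time both banks hold the fixed point $w(k^*)$, and all gates hold $-1$. From then on, whatever the clock does, only gates matching $w(k^*)$ can leave $-1$. These push each register towards the value it already holds, so the registers never change again.

The stop neuron now has input one and settles to $+1$. Both clock inputs are then at most $-1$, so the clock settles to $(-,-)$. Finally, each gate settles to the outcome of its test. ∎

### D.4 The three statements

Take $B\ge4$ to be the least integer bounding the number of neurons and the entries of $A$ and $b$. The bounds on the entries of the instance follow from Section C.1 and from $e^{\tau_0}=(4B)^8$.

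Suppose a run eventually holds a fixed pattern. By (20), the losing coordinate of each pair tends to zero, and $z$ tends to the corresponding vertex of the cube. By (18), SGD selects the support of that vertex.

*Statement 1.* Use the clock alone, with $W=4000$. At its end, each phase after the first accounts for at least $99\%$ of the elapsed time $\tau$. By (20), the time average of $z_1$ is above $0.9$ infinitely often and below $0.1$ infinitely often. By (18), the time average of $\beta_{1^+}$ has no limit.

*Statements 2 and 3.* Take a deterministic space-bounded Turing machine that always halts, after erasing its tape and returning to the first cell. It has only two halting configurations, one accepting and one rejecting.

Encode each cell, together with the state of the head if present, by a constant number of bits. The next content of a cell depends on three cells, and halting configurations are left unchanged. Add a first bit that becomes $+1$ when the first cell shows a halting state and then freezes all bits. This gives a map $f$ as in Section D.3, with $P$ linear in the space bound. Let the final pattern of the accepting configuration represent $\beta^*$.

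For statement 3, use a polynomial-space machine for the language. Let $\beta^\dagger$ be the vertex given by the final pattern of the rejecting configuration. Lemma 10 gives the claim.

For statement 2, use a machine that counts in binary and then accepts. Then $k^*\ge2^{\Omega(P)}$ and $d\le P^{O(1)}$, and SGD selects $S^*$. The stop neuron holds $-1$ for $s\le k^*$, which covers all steps $t\le e^{k^*}$. During this time, (20) bounds its true coordinate by $2me^{-\tau_0/4}\le m/2$, whereas its value in $\beta^*$ is $m$. ∎
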